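# Use the Ranks, Not Just the Labels: Tight Oracle Budgets for Precision-Target Cascade Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A model cascade answers a precision-target query by returning the records whose proxy score exceeds a threshold, which it selects from a few oracle labels. BARGAIN, due to Zeighami, Shankar and Parameswaran, meets the target with probability $1-\delta$ on every dataset. How far it is from the best use of its labels was not known. We determine the budget that one selector needs in order to match, on each instance and with probability $1-2\delta$, the recall of every threshold selector that has this guarantee and makes $k$ oracle calls. We take a fixed target, a fixed $\delta\le0.1$, and $n$ records with $\log n\le k\le n^{1/3}$.

Suppose labels are independent, with probabilities monotone in the proxy score. Then the budget is $\Theta(k^{3/2}\log n)$ for one batch of calls, $\Theta(kR(\log n)^{1/R})$ for $2\le R\le\log\log n$ batches, and $\Theta(k\log\log n)$ for more. On this class BARGAIN's default scan needs $\Omega(k^2)$ calls, whichever label-based test and fixed candidate grid it uses. Without monotonicity the budget is $\Theta(k^2\log n)$, and a single batch costs only a $\log\log n$ factor more. The precision guarantee of our selectors holds on every dataset.

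## 1 Introduction

Filtering a large collection with a top-tier LLM, the *oracle*, is expensive. A model cascade scores every record with a cheap *proxy* and spends a small oracle budget on choosing a score threshold. In a precision-target (PT) query, the records above the threshold must have precision at least $T$, and recall should be as high as possible.

SUPG [2] samples by proxy score and meets the target asymptotically. BARGAIN [1] meets it at every sample size. It scans candidate thresholds in order, samples uniformly above each one, and applies a betting test [3]. Its theorems bound the probability of missing the target, while its recall is evaluated by experiment. Its one lower bound concerns recall-target (RT) queries under a restricted kind of non-adaptive sampling. This leaves two questions. Could another method obtain the same recall from far fewer labels? And how much of BARGAIN's adaptivity is necessary, given that oracle calls are faster and cheaper in batches?

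We answer both by comparing against all threshold selectors that keep the guarantee and make $k$ calls, including selectors designed for the instance at hand. Table 1 gives the budget needed to match all of them.

| Batches | Monotone label probabilities | Arbitrary labels |
|---|---|---|
| $1$ | $\Theta(k^{3/2}\log n)$ | $\Theta(k^2\log n\log\log n)$ |
| $2\le R\le\log\log n$ | $\Theta(kR(\log n)^{1/R})$ | between the adjacent entries |
| unlimited | $\Theta(k\log\log n)$ | $\Theta(k^2\log n)$ |

*Table 1: Budget needed to match every valid $k$-call threshold selector, for independent labels, fixed $T$, fixed $\delta\le0.1$ and $\log n\le k\le n^{1/3}$.*

**Overview.** Any $k$-call selector must leave a margin between its precision and $T$. The margin ranges from about $1/\sqrt k$, when labels are noisy given their ranks, down to about $1/k$, when ranks nearly determine them. A test that sees only labels cannot tell these situations apart. Our selector, HAGGLE, learns a guess for each label from its rank and then audits the guesses. A noisy search tells it which part of the ranking to audit.

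**Contributions.** In the setting of Table 1:

- We prove an instance-by-instance limit on all adaptive threshold selectors.
- We attain this limit with the budgets in the table and prove those budgets optimal.
- We give a monotone instance on which BARGAIN's default scan needs $\Omega(k^2)$ calls to match $k$.
- For RT queries on monotone instances, we show that two batches and $O(k)$ calls reach the threshold of any valid $k$-call selector whenever it discards a fixed fraction of the records.

Sec. 2 gives the background, Sec. 3 treats PT queries, Sec. 4 treats RT queries, and Sec. 5 discusses related work. Proofs are in Appendix A.

## 2 Background

### 2.1 Problem Definition

**Setup.** Fix distinct proxy scores and number the records $1,\dots,n$ in decreasing order of score. A dataset is a vector $x\in\{0,1\}^n$ of oracle labels. A threshold returns a prefix $[m]$, whose *surplus* is
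$$F(m)=\sum_{i\le m}(x_i-T).$$
The prefix meets the target if $F(m)\ge0$.

A *selector* $A$ is a randomized algorithm that queries labels and outputs $m_A\in\{0,\dots,n\}$. It is *valid* if $\Pr(F(m_A)<0)\le\delta$ on every dataset. Its *budget* is the largest number of calls it ever makes. It uses $R$ *batches* if its calls form $R$ lists, each determined by its coins and the answers to earlier lists.

**Instances.** A *profile* $p\in[0,1]^n$ generates independent labels $x_i\sim\mathrm{Bernoulli}(p_i)$. Every fixed dataset is a profile. A profile is *monotone* if $p_1\ge\dots\ge p_n$. This asks only that the proxy rank records correctly: the scores need not equal the $p_i$. Write
$$\sigma_i=\sqrt{p_i(1-p_i)},\qquad \bar p(m)=\frac1m\sum_{i\le m}p_i .$$

**Utility.** Run $A$ and $B$ with independent coins on the same $x$ drawn from $p$. We say $B$ *matches* $A$ on $p$ if, with probability at least $1-2\delta$, the prefix $[m_B]$ contains at least as many positives as $[m_A]$. Some slack of order $\delta$ is needed, since $A$ may return everything with probability $\delta$.

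Let $K_{\rm all}(R)$ be the least budget of a valid $R$-batch selector that matches every valid $k$-call selector on every profile. Define $K_{\rm mon}(R)$ in the same way with monotone profiles. In both cases validity is required on all datasets, and the competitors may be fully adaptive.

**Notation.** Fix $T\in(0,1)$ and $\delta\in(0,0.1]$. Constants may depend on them. Put
$$L=\log_2n,\qquad \varepsilon=\delta/20,\qquad \varepsilon'=\varepsilon^2/16 .$$
Throughout, $n$ is sufficiently large and $L\le k\le n^{1/3}$.

### 2.2 Statistical Tools

**Maximal inequalities.** A square-integrable martingale $Z_1,\dots,Z_N$ satisfies $\Pr(\max|Z_t|>h)\le\mathbb EZ_N^2/h^2$ (Kolmogorov) and $\mathbb E\max|Z_t|\le2(\mathbb EZ_N^2)^{1/2}$ (Doob). Applying the first to each range $[2^js,2^{j+1}s)$ and summing gives, for every profile,
$$\Pr\big(\exists m\ge s:\ |F(m)-\mathbb EF(m)|>\beta m\big)\le\frac1{\beta^2s}.\tag{1}$$

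**Change of measure.** A *transcript* lists a selector's coins, queries and answers. The KL divergence between its laws under $p$ and $p'$ equals $\sum_i\Pr_p(i\text{ is queried})\,\mathrm{kl}(p_i,p_i')$, where $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

**Votes.** A $\pm1$ vote *leans* to a sign if it has that sign with probability at least $1-\varepsilon'$. If $d$ independent votes lean negative, then
$$\Pr(\text{their sum}\ge0)\le2^d(\varepsilon')^{d/2}=(\varepsilon/2)^d,\tag{2}$$
and symmetrically for positive votes.

The *cut* of independent votes $v_1,\dots,v_N$ is an index $\hat r\in\{0,\dots,N\}$ maximizing $v_1+\dots+v_{\hat r}$. If all votes after position $r$ lean negative, (2) gives $\mathbb E(\hat r-r)_+\le\sum_dd(\varepsilon/2)^d\le\varepsilon$. If all votes up to position $r$ lean positive, then likewise $\mathbb E(r-\hat r)_+\le\varepsilon$.

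### 2.3 Overview and Outline

**Theorem 2.1.** *Under the conventions of Sec. 2.1, with constants depending only on $T$ and $\delta$:*

*(a) $K_{\rm mon}(1)=\Theta(k^{3/2}L)$.*

*(b) $K_{\rm mon}(R)=\Theta(kRL^{1/R})$ for $2\le R\le\log_2L$, and $K_{\rm mon}(R)=\Theta(k\log L)$ for $\log_2L\le R\le\infty$.*

*(c) $K_{\rm all}(1)=\Theta(k^2L\log L)$ and $K_{\rm all}(\infty)=\Theta(k^2L)$.*

Sec. 3.2 bounds what any competitor can return. Secs. 3.3–3.5 build selectors that reach this bound. The lower bounds on their budgets are proved in Appendix A.5.

## 3 PT Queries

### 3.1 Warm-up: The Limit of Label-Only Scans

A *scan* tests a fixed increasing list of prefixes and returns the last one accepted before the first that is not. The test for $[m]$ reads the labels, but not the ranks, of a uniformly random sequence from $[m]$, drawn with or without replacement. If $F(m)<0$, the probability that this test ever accepts is at most $\delta$. With budget $K$, each test reads at most $K$ labels, and tests may share records.

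BARGAIN$_P$-A with its default tolerance $\eta=0$ is a scan. It remains one if its grid or its betting test is replaced.

**Proposition 3.1.** *There are a monotone profile and a valid $k$-call selector such that every scan matching this selector on this profile has budget $\Omega(k^2)$.*

In the example, a run of positives is followed by almost no positives. The competitor checks that the run is pure, which it can do to accuracy $O(1/k)$. The scan sees only a coin with bias close to $T$.

### 3.2 The Margin Every Selector Must Leave

Define the non-decreasing functions
$$S(m)=\min_{|Q|\le k}\sum_{i\in[m]\setminus Q}\sigma_i,\qquad W(m)=\frac{S(m)}{\sqrt k}+\frac mk .$$
The minimum accounts for a selector that simply labels the $k$ most uncertain records.

For constants $c,C_0$, call $m$ *certifiable* if $F(m)\ge cW(m)$, or if $m\le C_0k$ and $F(m)\ge0$. Let $m^*$ be the largest certifiable value.

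**Theorem 3.2.** *There are $c,C_0>0$ such that, on every profile, the output of every valid $k$-call selector is certifiable with probability at least $1-\delta-2\varepsilon$.*

It therefore suffices to return at least $m^*$ with probability $1-17\varepsilon$. The same limit applies to large answers that are not prefixes.

**Proposition 3.3.** *Suppose a $k$-call algorithm returns an arbitrary set $Y$ that meets the precision target with probability $1-\delta$ on every dataset. On a monotone profile, with probability at least $1-\delta-3\varepsilon$, either $|Y|=O(k^2)$ or $|Y|$ is certifiable.*

### 3.3 Rank-Aware Sampling and Estimation

A *band* on $[M]$ is an estimate $\hat F$ together with a width $h$. It *holds* if $|\hat F(m)-F(m)|\le h$ for all $m\le M$. Its *proposal* is the largest $m\le M$ with $\hat F(m)\ge h$, or $0$ if there is none. When the band holds, its proposal meets the target and is at least every $m\le M$ with $F(m)\ge2h$. The *exact band* labels all of $[M]$ and has $h=0$.

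Given guesses $y_i\in\{0,1\}$ and rates $\pi_i$, draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$, query the records with $\xi_i=1$, and set
$$\hat F(m)=\sum_{i\le m}\big(y_i-T+(x_i-y_i)\xi_i/\pi_i\big).$$
For fixed $x,y,\pi$ and $h>0$, Kolmogorov's inequality gives
$$\Pr(\text{the band fails})\le h^{-2}\sum_{i\le M:\ x_i\ne y_i}(1/\pi_i-1).\tag{3}$$

**Uniform band.** Take $y=0$, $\pi_i=\min\{1,1/(\varepsilon'\beta^2M)\}$ and $h=\beta M$. This band makes $O(\beta^{-2})$ expected calls and fails with probability at most $\varepsilon'$.

**Pivot bands.** Given a parameter $K_0$, draw two independent pilot samples from $[M]$ at rate $\pi_0=K_0/M$. (If $K_0\ge M$, use the exact band instead.) With $\xi^0_i$ indicating the first pilot, choose a *pivot* $t\in\{0,\dots,M\}$ maximizing
$$\hat H(t)=\sum_{i\le t}(x_i\xi_i^0/\pi_0-1/2).$$
Guess $y_i=\mathbb 1[i\le t]$, except that $y_i=x_i$ on the first pilot. For an interval $I$, let $N_I$ count the wrong guesses that the second pilot finds in $I$, and put $\hat e_I=(N_I+1)/\pi_0$. There are two ways to finish.

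- *One batch.* Use $\pi_i=\pi_0$ and $h=\sqrt{\hat e_{[M]}/(\varepsilon\pi_0)}$. All three samples can be requested together.
- *Two batches.* The *distance* of record $i$ is $t+1-i$ if $i\le t$, and $i-t$ otherwise. Use $\pi_i=1$ at distance at most $2k$. On each side of the pivot and for each $j\ge1$, the records at distance in $(2^jk,2^{j+1}k]$ form a *stratum*, if there are any. Put $z_I=\sqrt{|I|\hat e_I}$ and $Z=\sum_Iz_I$, summing over strata. Given a parameter $K_1$, use rate $\min\{1,K_1z_I/(Z|I|)\}$ in stratum $I$ and set $h=Z/\sqrt{\varepsilon K_1}$. The second batch makes at most $K_1+4k$ expected calls.

**Lemma 3.4.** *On every dataset, each pivot band fails with probability at most $\varepsilon$. For every $\theta>0$ there is $C_\theta$ such that, on every monotone profile, $\Pr(h>\theta W(M))\le\varepsilon$ in both of these cases:*

- *one batch, with $K_0\ge C_\theta k^{3/2}$;*
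- *two batches, with $K_1\ge C_\theta k$ and $K_0K_1\ge C_\theta k^2$.*

### 3.4 Scale Selection

A band is useful only if $M$ has the right order of magnitude. Let $\gamma=c_2/\sqrt k$ for a small constant $c_2$ fixed in Appendix A.3, and put
$$\kappa=\frac{1-T}4,\qquad m_0=\Big\lceil\max\Big\{C_0k,\ \frac{2k}\kappa,\ \frac4{\varepsilon\gamma^2}\Big\}\Big\rceil=O(k).$$
The *scales* are $s_j=\min\{2^jm_0,n\}$ for $j\ge0$. Let $J\le L$ be the first index with $s_J=n$.

Call $x$ *typical* if $|F(m)-\mathbb EF(m)|\le\gamma m/2$ for all $m\ge m_0$. By (1), this has probability at least $1-\varepsilon$.

**Lemma 3.5.** *For a level $u$ and a resolution $\zeta\in[\gamma,1]$, there is an $R$-batch procedure $\mathrm{Search}(u,\zeta,R)$ that makes $O(RL^{1/R}/\zeta^2)$ calls and returns $b\in\{0,\dots,J\}$. Before its last batch, it has a list of $O(RL^{1/R})$ indices that contains $b$. For a monotone profile and a typical $x$, both of the following hold with probability at least $1-4\varepsilon$:*

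*(i) $b=0$ or $\bar p(s_b)\ge u$;*

*(ii) $s_{b+1}\ge m$ for every $m$ with $\bar p(m)\ge u+4\zeta$.*

Searching at resolution $1/k$ would cost $k^2$ calls. We avoid this because a small margin can be certified only where precision falls quickly, and such a place is easy to find. Call $m$ *steep* if
$$m>m_0,\qquad|\bar p(m)-T|\le5\gamma,\qquad W(m)\le6\gamma m/c .$$
Steepness depends only on the profile.

**Lemma 3.6.** *If $p$ is monotone and $m$ is steep, then $\bar p(m')<T/2$ for all $m'\ge4m$. Moreover, $W(M)\le C_1W(m)$ for all $M\le8m$, where $C_1$ is a constant.*

### 3.5 Final Algorithm and Guarantees

Put $\theta=c/(2C_1)$. The steps below run in parallel, and every search and band uses its own coins.

**Algorithm 1: HAGGLE with $R$ batches**

1. Build the exact band on $[m_0]$.
2. Compute $b=\mathrm{Search}(T+\gamma,\gamma,R)$. During its last batch, build a uniform band with $\beta=\gamma/8$ on $[s_{j+1}]$ for each $j$ on its list. Keep only the band for $j=b$.
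3. In batch 1, compute $b'=\mathrm{Search}(T/2,T/16,1)$ and set $M=s_{b'+1}$. Obtain a pivot band on $[M]$ as follows.
   - If $R=1$, build one-batch bands with $K_0=C_\theta k^{3/2}$ at all scales, and keep the one on $[M]$.
   - If $R=2$, draw pilots with $K_0=k/\sqrt L$ at all scales in batch 1. Finish only the band on $[M]$, with $K_1=C_\theta k\sqrt L$.
   - If $R\ge3$, build the band on $[M]$ in batches 2 and 3, with $K_0=k$ and $K_1=C_\theta k$.
4. Return the largest of the three proposals.

To enforce a hard budget, abort and return $0$ before any batch that would take the total above $1/\varepsilon$ times the bound on expected calls.

**Lemma 3.7.** *HAGGLE is valid. Its budget is $O(k^{3/2}L)$ for $R=1$ and $O(kRL^{1/R})$ for $R\ge2$. On every monotone profile it returns at least $m^*$ with probability at least $1-17\varepsilon$.*

**Lemma 3.8.** *There are valid selectors that return at least $m^*$ with probability at least $1-17\varepsilon$ on every profile. One makes $O(k^2L)$ adaptive calls, and another makes $O(k^2L\log L)$ calls in one batch.*

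With Theorem 3.2, these lemmas give all the upper bounds in Theorem 2.1. When $R\ge\log_2L$, use only $\lceil\log_2L\rceil$ batches.

**Discussion.** On monotone profiles, the second batch removes the factor $\sqrt k$ because it can concentrate on uncertain labels. Later batches serve mainly to locate the scale.

These results measure the number of labels needed for equal recall. They do not assert large absolute gaps in recall: in Proposition 3.1 and in the $k^{3/2}$ lower bound, the disputed records are positive with probability only $1/k$. The constants are not optimized, and we report no experiments.

## 4 RT Queries

A prefix meets the recall target if
$$G(m)=\sum_{i\le m}x_i-T\sum_{i\le n}x_i\ge0 .$$
A selector is *RT-valid* if its output fails this with probability at most $\delta$ on every dataset. As in [1], the aim is a high threshold, that is, a short prefix. Here a single band on $[n]$ suffices, and no search is needed.

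**Theorem 4.1.** *Fix $\lambda\in(0,1)$. There is an RT-valid two-batch selector $B$ with budget $O_\lambda(k)$ such that, for every monotone profile and every RT-valid $k$-call selector $A$,*
$$\Pr\big(m_A<m_B\ \text{ and }\ m_A\le(1-\lambda)n\big)\le2\delta .$$

## 5 Related Work

**Cascades with Guarantees.** BARGAIN [1] is the closest work. PAC labeling [6] and CascadeFilter [5] certify accuracy. ACTIS [4] tunes two thresholds for joint precision and recall targets and derives variance-minimizing importance weights for its estimators. Kim et al. [7] bound cascade cost from below using the Bayes error, without charging for the labels needed to learn it. Anthony and Salehzadeh Nobari [8] prove a lower bound for adaptive recall audits by planting missed positives. The $n/k$ part of the margin in Theorem 4.1 reflects the same obstacle. We know of no earlier tight comparison with all valid $k$-call selectors, and no earlier batch trade-off for this problem.

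**Sampling.** Our benchmark is a form of instance optimality [9]. The estimator in (3) is the classical difference estimator, also used in active inference [12]. The two-batch rates are a Neyman allocation [10] estimated from a pilot, as in [11]. Novak [13] showed that adaptivity improves randomized integration of noiseless monotone functions from error $k^{-1}$ to $k^{-3/2}$, a precedent for our exponent $3/2$. The contrast between margins $1/k$ and $1/\sqrt k$ is familiar from comparison and polling audits of elections [14].

**Noisy Search.** Lemma 3.5 is a batched version of multiplicative-weights noisy binary search [15, 16]. Choosing the answer among previously probed points appears in [16, 17]. The $\log L$ gap in Theorem 2.1(c) is the gap between adaptive and non-adaptive noisy OR [18, 19]. The potential in our $R$-batch lower bound is the exponential of maximal leakage [20].

## 6 Conclusion

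We determined, up to constants, the budget needed to match every valid $k$-call threshold selector for PT queries. With independent labels and a correctly ranking proxy, BARGAIN's default scan can be improved almost quadratically, and an overhead of $\log\log n$ is unavoidable. Without monotonicity, a quadratic budget is necessary. The sharp dependence on $T$ and $\delta$ remains open, as does the value of $K_{\rm all}(R)$ for intermediate $R$.

## A Proofs

### A.1 The Margin

Put $\alpha=\varepsilon/\sqrt k$. For $u\in[0,1]$ and $\sigma=\sqrt{u(1-u)}$, define
$$\Delta(u)=\min\{u/2,\ \alpha\max(\sigma,\alpha)\}.$$

**Lemma A.1.** *(i) If each $p_i'$ equals $p_i-\Delta(p_i)$ or $p_i+\Delta(1-p_i)$, then the transcript laws of a $k$-call algorithm under $p$ and $p'$ are within total variation $\varepsilon$.*

*(ii) If $|U|\le m$, $t\in(0,1]$ and $\sum_Up_i\ge tm/2$, then*
$$\sum_U\Delta(p_i)\ge\frac{t\varepsilon^2}4\Big(\frac{\sum_U\sigma_i}{\sqrt k}+\frac mk\Big).$$

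*Proof.* (i) By symmetry, consider a downward shift with $u>0$. Since $\Delta\le u/2$,
$$\mathrm{kl}(u,u-\Delta)\le\frac{2\Delta^2}{\sigma^2+u\Delta}\le\frac{2\Delta^2}{\max(\sigma^2,\Delta)}\le2\alpha^2 .$$
The last step uses that $\Delta\le\alpha\sigma$ or $\Delta\le\alpha^2$. The total divergence is thus at most $2\varepsilon^2$, and Pinsker's inequality applies.

(ii) We have $\Delta(u)\ge\alpha^2u$. We also have $\Delta(u)\ge\alpha\sigma-\alpha^2/2$, because $u/2\ge\alpha\sqrt u-\alpha^2/2$. Write $D=\sum_U\Delta(p_i)$. The first bound gives $\alpha^2m\le2D/t$. The second then gives $\alpha\sum_U\sigma_i\le D+\alpha^2m/2\le2D/t$. Add these and use $\varepsilon\le1$. ∎

*Proof of Theorem 3.2.* Let $p_i'=p_i-\Delta(p_i)$. Given a transcript $\tau$ with queried set $Q$ and output $m$, the unqueried labels remain independent with their original laws. Let $f(\tau)$ be the probability that $F(m)<0$ when they are drawn from $p'$. Validity gives $\mathbb E_{p'}f\le\delta$, so $\mathbb E_pf\le\delta+\varepsilon$ by Lemma A.1(i). It suffices to show
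$$\Pr\nolimits_p(m\text{ is not certifiable}\mid\tau)\le f(\tau)+\varepsilon .$$

Since $p'\le p$, we have $\Pr_p(F(m)<0\mid\tau)\le f(\tau)$. This settles $m\le C_0k$. For $m>C_0k$, put $w=W(m)>C_0$. It remains to show that
$$f(\tau)\ge1-\varepsilon\quad\text{or}\quad\Pr\nolimits_p(0\le F(m)<cw\mid\tau)\le\varepsilon .$$
Let $U=[m]\setminus Q$. Let $\mu$ and $V$ be the conditional mean and variance of $F(m)$ under $p$, and let $D=\sum_U\Delta(p_i)$.

Suppose first that $\sum_Up_i<Tm/2$. For large $C_0$ we have $\mu\le k-Tm/2\le-Tm/4$, and Chebyshev's inequality gives $\Pr_p(F(m)\ge0\mid\tau)\le4/(T^2m)\le\varepsilon$.

Otherwise Lemma A.1(ii) gives $D\ge c_1w$, where $c_1=T\varepsilon^2/4$. Take $c\le c_1/4$. There are three cases.

1. *$V\le\varepsilon D^2/16$ and $\mu\le D/2$.* Under $p'$ the mean is at most $-D/2$ and the variance is at most $V+D$. Hence $1-f(\tau)\le\varepsilon/4+4/D\le\varepsilon$ for large $C_0$.

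2. *$V\le\varepsilon D^2/16$ and $\mu>D/2$.* Then $\Pr_p(F(m)<D/4\mid\tau)\le16V/D^2\le\varepsilon$, and $cw\le D/4$.

3. *$V>\varepsilon D^2/16$.* A sum of independent Bernoulli variables with variance $V$ has characteristic function at most $e^{-2Vs^2/\pi^2}$ in modulus for $|s|\le\pi$. By Fourier inversion, its point masses are at most $1/\sqrt V$. Hence
$$\Pr\nolimits_p(0\le F(m)<cw\mid\tau)\le\frac{cw+1}{\sqrt V}\le\frac{4(c+1/C_0)}{c_1\sqrt\varepsilon}\le\varepsilon$$
for small $c$ and large $C_0$. ∎

*Proof of Proposition 3.3.* We have $u-\Delta(u)=\max\{u/2,\min((u-\alpha\sigma)_+,\,u-\alpha^2)\}$. The function $(u-\alpha\sigma)_+$ is convex, nonnegative and zero at $0$, so it is non-decreasing. Thus $p'=p-\Delta(p)$ is monotone.

Put $m=|Y|$ and $r=k+\sqrt{m/\varepsilon}$. Under $p'$, validity and Chebyshev's inequality for the unqueried labels show that
$$\sum_{i\le m}p_i'\ge\sum_{i\in Y}p_i'\ge Tm-r$$
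with probability at least $1-\delta-\varepsilon$. This event depends only on the transcript, so under $p$ it has probability at least $1-\delta-2\varepsilon$.

Except with further probability $\varepsilon$, we have $\sum_{i\le m}x_i\ge\sum_{i\le m}p_i-r$. Then $F(m)\ge\sum_{i\le m}\Delta(p_i)-2r$. If $m$ exceeds a large multiple of $k^2$, then $r\le c_1m/(4k)$. Lemma A.1(ii) now gives $F(m)\ge c_1W(m)/2\ge cW(m)$. ∎

### A.2 Estimation

*Proof of Lemma 3.4.* **Coverage.** Fix $x$ and the first pilot. Let $e_I$ be the number of wrong guesses in $I$. Then $N_I\sim\mathrm{Bin}(e_I,\pi_0)$, independently across disjoint intervals. Since $\mathbb E[1/(N_I+1)]\le1/((e_I+1)\pi_0)$, we have $\mathbb E[e_I/\hat e_I]\le1$. By (3), the one-batch band fails with probability at most $\varepsilon\,\mathbb E[e_{[M]}/\hat e_{[M]}]\le\varepsilon$.

The two-batch band is exact if there are no strata. Otherwise, (3) and the identity $|I|/z_I=z_I/\hat e_I$ bound its failure probability by
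$$\varepsilon\sum_I\mathbb E\Big[\frac{e_I}{\hat e_I}\cdot\frac{z_I}Z\Big].$$
With the other counts fixed, the first factor is non-increasing in $N_I$ and the second is non-decreasing. Their covariance is therefore nonpositive. Each term is at most $\mathbb E[z_I/Z]$, and these sum to $1$.

**Quality of the pivot.** Now draw $x$ from a monotone profile. Put $q_i=1-p_i$ for $i\le t$ and $q_i=p_i$ for $i>t$. Given the first pilot and its labels, guess $i$ is wrong with probability at most $q_i$. Let
$$q_i^*=\min(p_i,1-p_i),\qquad X=\sum_{i\le M}(q_i-q_i^*),\qquad H(s)=\sum_{i\le s}(p_i-1/2).$$
By monotonicity, some pivot has $q=q^*$. Hence $X=2(\max H-H(t))\le4\max|\hat H-H|$. The increments of $\hat H-H$ are independent and centered, with variance at most $1/\pi_0$. Doob's inequality gives
$$\mathbb EX\le8M/\sqrt{K_0}.$$

**Width with one batch.** Since $q_i^*\le\sigma_i$, we have $\sum q_i^*\le k+S(M)$. Using $M>K_0\ge k^{3/2}$,
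$$\mathbb E\hat e_{[M]}\le k+S(M)+\frac{8M}{\sqrt{K_0}}+\frac M{K_0}\le10\sqrt k\,W(M).$$
As $M\le kW(M)$, it follows that $\mathbb Eh^2\le10k^{3/2}W(M)^2/(\varepsilon K_0)$. Apply Markov's inequality.

**Width with two batches.** Condition on the first pilot and its labels. The stratum sizes are bounded by a geometric sequence, so $\sum_I\sqrt{|I|}\le7\sqrt M$. Jensen's inequality then bounds the conditional mean of $Z$ by
$$\sum_I\Big(|I|\sum_{i\in I}q_i\Big)^{1/2}+\frac{7M}{\sqrt{K_0}}.$$

On each side of the pivot, $q_i$ is non-increasing in the distance. The term for distances $(2^jk,2^{j+1}k]$ is therefore at most twice the sum of $\sqrt{q_i}$ over distances $(2^{j-1}k,2^jk]$ on the same side. So the first sum is at most twice the sum of $\sqrt{q_i}$ over all distances above $k$. This omits the $k$ largest terms on each side, so the first sum is at most $2\sum_{[M]\setminus Q}\sqrt{q_i}$ for every $Q$ with $|Q|\le k$.

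Finally, $\sqrt{q_i}\le2\sigma_i+(q_i-q_i^*)$. If $q_i=q_i^*$, this follows from $q_i^*\le2\sigma_i^2$. Otherwise it follows from $1=2q_i^*+(q_i-q_i^*)$. Taking expectations,
$$\mathbb Eh\le\frac1{\sqrt\varepsilon}\Big(\frac{4S(M)}{\sqrt{K_1}}+\frac{23M}{\sqrt{K_0K_1}}\Big).$$
Apply Markov's inequality. ∎

### A.3 Scale Selection

*Proof of Lemma 3.5.* A *probe* of $j$ averages $\lceil1/(\varepsilon'\zeta^2)\rceil$ labels drawn uniformly with replacement from $[s_j]$. For a fixed typical $x$, probes are independent, and each is within $\zeta$ of $\bar p(s_j)$ with probability at least $1-\varepsilon'$.

**Procedure.** Give each of $1,\dots,J$ weight $1$, and put $\nu=\lceil6L^{1/R}\rceil$. Before each batch, choose at most $\nu$ *splitters* so that each remaining interval of indices has at most a $1/\nu$ share of the weight. A greedy left-to-right pass does this. Any index with a share above $1/\nu$ is necessarily a splitter.

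In each of the first $R-1$ batches, probe the splitters, voting $+1$ when a probe is at least $u+3\zeta$ and $-1$ otherwise. Let $\hat r$ be the cut of these votes in index order. Number the intervals $0,1,\dots$, including empty ones, and multiply the weights in interval $r$ by $2^{-|r-\hat r|}$. Set the splitters' weights to zero. The total weight is thereby multiplied by at most $3/\nu$.

In batch $R$, probe all splitters ever chosen, including the new ones, and vote $+1$ when a probe is at least $u+\zeta$. Return the splitter at the cut, or $0$ if the cut is $0$. The list consists of $0$ and these splitters. There are at most $2R\nu$ probes in total.

**Analysis.** In the last batch, the splitters with $\bar p(s_j)<u$ form a suffix and lean negative. So (i) fails with probability at most $\varepsilon$.

Let $j^*$ be the largest $j\in[J]$ with $\bar p(s_j)\ge u+4\zeta$, or $0$ if there is none. Since $\bar p$ is non-increasing, (ii) follows from $b\ge j^*$. We may assume $j^*\ge1$. Call $j$ *good* if $j\ge j^*$ and $\bar p(s_j)\ge u+2\zeta$. In particular, $j^*$ is good.

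Consider any of the first $R-1$ batches in which no splitter so far is good. Splitters before $j^*$ lean positive and those after it lean negative. So the exponent $|r-\hat r|$ applied to $j^*$ has conditional mean at most $2\varepsilon$. By Markov's inequality, these exponents sum to at most $R-1$, except with probability $2\varepsilon$.

On that event, either a good splitter has appeared, or $j^*$ enters the last batch with a share of at least
$$\frac{2^{-(R-1)}}{L(3/\nu)^{R-1}}\ge L^{-1/R}>\frac1\nu$$
and becomes a splitter itself. In the last batch, all splitters up to a good one lean positive. Hence $b\ge j^*$, except with further probability $\varepsilon$. ∎

*Proof of Lemma 3.6.* Take $c_2\le\min\{T/20,(1-T)/10\}$. The average of $1-p_i$ over $[m]$ is then at least $2\kappa$, so at least $\kappa m$ of these records have $1-p_i\ge\kappa$. Each of them has $\sigma_i\ge\sqrt{\kappa p_m}$. Since $k\le\kappa m/2$,
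$$S(m)\ge\tfrac12\kappa^{3/2}m\sqrt{p_m}.\tag{4}$$
Steepness gives $S(m)\le6c_2m/c$. Fix $c_2$ small enough that this and (4) force $p_m\le T/8$. For $m'\ge4m$,
$$\bar p(m')\le\bar p(m)/4+p_m\le5T/16+T/8<T/2 .$$
For $M\le8m$ we have $S(M)\le S(m)+7m\sqrt{p_m}$. By (4), $C_1=1+14\kappa^{-3/2}$ works. ∎

### A.4 Guarantees of the Selectors

*Proof of Lemma 3.7.* **Validity and budget.** For fixed $x$, the indices $b,b'$ are independent of the coins of all bands. Each of the two sampled bands that are kept thus fails with probability at most $\varepsilon$. If both hold, all three proposals meet the target. Aborting also meets it. So HAGGLE is valid.

Step 1 costs $O(k)$, and step 2 costs $O(kRL^{1/R})$ in expectation. The search in step 3 costs $O(L)=O(k)$. Its bands cost $O(k^{3/2}L)$, $O(k\sqrt L)$ or $O(k)$ in expectation, for $R=1$, $R=2$ or $R\ge3$ respectively.

**Utility.** If there is a steep value, let $m_1$ be the smallest. At most five distinct scales lie in $[m_1,8m_1]$, and they depend only on $p$. Imagine a pivot band generated at each of them, whether or not it is paid for. Exclude the following events, whose probabilities total at most $17\varepsilon$:

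- $x$ is not typical ($\varepsilon$);
- $x$ is typical but one of the searches fails ($8\varepsilon$);
- a kept band fails ($2\varepsilon$);
- at one of these five scales $s$, the pivot band has $h>\theta W(s)$ ($5\varepsilon$);
- the algorithm aborts ($\varepsilon$).

If $m^*\le m_0$, the exact band proposes at least $m^*$.

Suppose $m^*>m_0$ and $\bar p(m^*)\ge T+5\gamma$. By Lemma 3.5, $m=\max(m^*,s_b)$ satisfies $m\le s_{b+1}$ and $\bar p(m)\ge T+\gamma$. Typicality gives $F(m)\ge\gamma m/2\ge\gamma s_{b+1}/4=2h$. So the uniform band proposes at least $m\ge m^*$.

In the remaining case, typicality and $cW(m^*)\le F(m^*)\le6\gamma m^*$ show that $m^*$ is steep. As $\bar p(m^*)\ge3T/4$, Lemma 3.5(ii) gives $M\ge m^*\ge m_1$. Lemmas 3.5(i) and 3.6 give $s_{b'}<4m_1$, so $M\le8m_1$. Therefore
$$2h\le2\theta W(M)\le cW(m_1)\le cW(m^*)\le F(m^*),$$
and the pivot band proposes at least $m^*$. ∎

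*Proof of Lemma 3.8.* Fix $x$ and put $\beta=c/(8k)$. Both selectors choose an index $j$ by voting, and return the larger of two proposals. The first comes from the exact band on $[m_0]$. The second comes from an independent uniform band of width $\beta s_j$ on $[s_j]$, and is $0$ if no index is chosen. The abort rule is as before. Validity follows as in Lemma 3.7, and the exact band handles $m^*\le m_0$.

For $j\in[J]$, define
$$\phi_j=\max_{s_{j-1}<m\le s_j}F(m)/s_j .$$
If $m^*\in(s_{j^*-1},s_{j^*}]$, then $F(m^*)\ge cm^*/k\ge4\beta s_{j^*}$. So any $j\ge j^*$ with $\phi_j\ge2\beta$ yields a proposal of at least $m^*$, provided its band holds.

A vote on $j$ estimates $\phi_j$ from a new uniform band of width $\beta s_j$, and is $+1$ if the estimate is at least $3\beta$. It costs $O(k^2)$ expected calls. It leans positive at $j^*$, and leans negative if $\phi_j<2\beta$. Let $d=\lceil(\log_2L)/4\rceil$. Since $\varepsilon/2\le2^{-8}$, we have $(\varepsilon/2)^d\le L^{-2}$.

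*One batch.* Take $d$ votes and one further band at every scale. Choose the largest $j$ whose votes have positive sum. By (2), the choice is unsuitable with probability at most $1/L$.

*Adaptive.* Visit $j=J,J-1,\dots,1$. Move on as soon as the running sum of the votes on $j$ is negative, and choose $j$ if it survives $d$ votes. By (2), the choice is unsuitable with probability at most $\varepsilon+1/L$.

To bound the adaptive cost, note that an index whose votes are $+1$ with probability below $1/4$ uses at most two votes in expectation. Any other visited index is chosen with probability at least $4^{-d}$. So at most $4^d\le4\sqrt L$ of these are visited in expectation, each using at most $d$ votes. The expected total is $O(L)$ votes.

For both selectors, the total failure probability is at most $3\varepsilon+1/L\le17\varepsilon$. ∎

### A.5 Lower Bounds

Put $n_j=8^j\lceil n^{3/4}\rceil$, and let $J'=\Theta(L)$ be the largest index with $n_{J'}\le Tn/4$. Since $k^2=o(n_0)$, inequality (1) shows that, with probability $1-o(1)$,
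$$|F(m)-\mathbb EF(m)|\le m/k\quad\text{for all }m\ge Tn_0.\tag{5}$$
We use two consequences of the definitions.

- **Forcing.** Suppose $B$ matches $A$, that $A$ returns $m$ with probability at least $1-\varepsilon$, and that $(m',m]$ contains a positive with probability $1-o(1)$. Then $\Pr(m_B>m')\ge0.79$.
- **Blocking.** Suppose $B$ is valid and, with probability $1-o(1)$, all prefixes of length at least $m'$ miss the target. Then $\Pr(m_B\ge m')\le0.11$.

In the next three proofs, $B$ is a valid matching selector with budget $K$. We may assume it never repeats a query.

*Proof of the lower bound in Theorem 2.1(a).* For each $N=n_j$ with $j\in[J']$, choose $\lfloor\sqrt k\rfloor$ disjoint intervals of length $\ell=\lfloor N/\sqrt k\rfloor$ inside $(N,2N]$. This gives $\Theta(\sqrt kL)$ disjoint intervals in all. Fix one, $I=(a,a+\ell]$.

Let $g=C/\sqrt k$ for a large constant $C$, so that $g\ell\ge CN/(2k)$. Define monotone profiles $p^\pm$ equal to $1$ on $[a]$, to $1/2\pm g$ on $I$, and to $1/k$ afterwards. Put
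$$m'=\lceil(a+\ell/2)/T\rceil,\qquad m=m'+\lceil N/k\rceil .$$
Then $a+\ell\le m'\le3N/T$ and $m\le n$.

Under $p^-$, (5) gives $F(s)\le-g\ell+2s/k-T(s-m')<0$ for all $s\ge m'$. Blocking gives $\Pr_{p^-}(m_B\ge m')\le0.11$.

Let $A$ draw $\lfloor k/2\rfloor$ uniform records from each of $[a]$ and $I$. It returns $m$ if the first sample is all positive and the second has mean at least $1/2+g/2$. Otherwise it returns $0$.

To check validity, suppose $F(m)<0$. Then $[a+\ell]$ has fewer than $Tm\le a+\ell/2+g\ell/8$ positives. So either the mean on $I$ is below $1/2+g/4$, or negatives form at least a $g\ell/(8a)\ge C/(32k)$ fraction of $[a]$. In these cases $A$ returns $m$ with probability $O(C^{-2})$ or $e^{-\Omega(C)}$, respectively. Hence $A$ is valid for large $C$.

Under $p^+$, Chebyshev's inequality shows that $A$ returns $m$ with probability at least $1-\varepsilon$. The interval $(m',m]$ has no positive with probability at most $e^{-N/k^2}=o(1)$. Forcing gives $\Pr_{p^+}(m_B>m')\ge0.79$.

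The two transcript laws of $B$ are thus at total variation at least $2/3$. Only calls in $I$ contribute divergence, each $O(1/k)$, so $B$ makes $\Omega(k)$ expected calls in $I$. With one batch, the distribution of the calls does not depend on the profile. Summing over the intervals gives $K=\Omega(k^{3/2}L)$. ∎

*Proof of the lower bounds in Theorem 2.1(b).* Let $g=2/\sqrt{\varepsilon k}$. For $j\in[J']$, let $p^j$ equal $T+g$ on $[n_j]$ and $T-g$ afterwards.

Let $A$ return $n_j$ if $k$ uniform labels from $[n_j]$ have mean at least $T+g/2$, and $0$ otherwise. By Chebyshev's inequality, $A$ is valid and returns $n_j$ under $p^j$ with probability at least $1-\varepsilon$. Also, $\mathbb EF(m)\le-gm/2$ for $m\ge4n_j$. Forcing, blocking and (5) place $m_B$ in $(n_j/2,4n_j)$ with probability at least $2/3$. These intervals are disjoint, so $B$ identifies $j$.

Take $j$ uniform. Each call carries $O(g^2)=O(1/k)$ information about $j$. Fano's inequality gives $K=\Omega(k\log L)$ for any number of batches.

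For $R$ batches, fix coins for which the average success probability is at least $2/3$. Summing over transcripts,
$$\Lambda:=\sum_\tau\max_j\Pr\nolimits_{p^j}(\tau)\ge2J'/3 .$$

Consider one batch of $K'$ records in rank order. Under any $p^j$, the first $t$ answers have mean $T+g$ and the rest have mean $T-g$, for some $t\in\{0,\dots,K'\}$. Call this law $\mu_t$. For $t_0\le t\le t_0+k$, the ratio $\mu_t/\mu_{t_0}$ is a martingale in $t$ under $\mu_{t_0}$. Its second moment is at most $(1+O(g^2))^k=O(1)$. Apply Doob's inequality on at most $1+K'/k$ such ranges of $t$ to obtain
$$\sum_y\max_t\mu_t(y)\le C(1+K'/k).$$

A transcript's probability is a product over its batches. Sum over the answers from the last batch backwards. This bounds $\Lambda$ by the maximum of $\prod_rC(1+K'_r/k)$ over batch sizes $K'_r$ with sum at most $K$. By the AM–GM inequality, $\Lambda\le C^R(1+K/(Rk))^R$.

Hence $1+K/(Rk)\ge c_3L^{1/R}$ for a constant $c_3>0$. If $c_3L^{1/R}\ge2$, then $K=\Omega(kRL^{1/R})$. Otherwise, for $R\le\log_2L$ we have $RL^{1/R}=O(\log L)$, and the bound from Fano's inequality suffices. ∎

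*Proof of the lower bounds in Theorem 2.1(c).* Let $g=2\ln(1/\delta)/k$. Let $p^0$ equal $T-g$ everywhere. For $j\in[J']$, obtain $p^j$ by raising the block $(n_j/2,n_j]$ to $T+3g$. Write $P_j$ for the transcript law of $B$ under $p^j$.

By (5), a dataset $x^\circ$ drawn from $p^j$ has $F(n_j)\ge gn_j/2$ with probability $1-o(1)$. For such an $x^\circ$, let $A$ query $k$ uniform records of $[n_j]$. It returns $n_j$ if all answers agree with $x^\circ$, and $0$ otherwise. A dataset with $F(n_j)<0$ differs from $x^\circ$ on more than a $g/2$ fraction of $[n_j]$, so it passes with probability at most $e^{-gk/2}=\delta$. Thus $A$ is valid.

Since $B$ matches $A$ on the profile $x^\circ$, it returns at least $Tn_j$ positives there with probability at least $0.8$. Averaging over $x^\circ$ gives $P_j(m_B\ge Tn_0)\ge0.79$. Blocking gives $P_0(m_B\ge Tn_0)\le0.11$.

Each call in block $j$ contributes $O(1/k^2)$ to $\mathrm{KL}(P_0\|P_j)$, and other calls contribute nothing. So under $p^0$ every block receives $\Omega(k^2)$ expected calls, and $K=\Omega(k^2L)$.

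For one batch, fix coins for which $P_0$ and the average of the $P_j$ are at total variation at least $2/3$. At least half of the blocks receive at most $2K/J'$ calls. The average $\bar P$ over these blocks must be at total variation at least $1/6$ from $P_0$. Under $P_0$, their likelihood ratios are independent with mean $1$. Hence
$$\Omega(1)\le\chi^2(\bar P\|P_0)\le\frac2{J'}\exp\big(O(K/(J'k^2))\big),$$
which gives $K=\Omega(k^2L\log L)$. ∎

*Proof of Proposition 3.1.* Let $N=n_1$, and let $p$ equal $1$ on $[N]$ and $1/k$ afterwards. Put
$$m=\big\lfloor N(1-\ln(1/\delta)/k)/T\big\rfloor,\qquad m'=m-\lceil N/k\rceil\ge N .$$
Let $A$ return $m$ if $k$ uniform records of $[N]$ are all positive, and $0$ otherwise. If $F(m)<0$, more than a $\ln(1/\delta)/k$ fraction of $[N]$ is negative, so $A$ is valid. Under $p$ it always returns $m$.

By forcing, a matching scan has a first candidate $s>m'$ and accepts it with probability at least $0.79$. By (5), with probability $1-o(1)$ the precision of $[s]$ is at most $N/m'+2/k=T+O(1/k)$. Fix such a dataset. We may assume $K\le k^2=o(s)$.

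If the precision is below $T$, the test accepts with probability at most $\delta$. Otherwise, compare with a dataset that has $\lceil Ts\rceil-1$ positives in $[s]$. After any common history of at most $K$ labels, the two means of the next label differ by $O(1/k)$, and both are $T+o(1)$. This holds with or without replacement. The first $K$ labels therefore have divergence $O(K/k^2)$, so the test accepts with probability at most $\delta+O(\sqrt K/k)$. Hence $K=\Omega(k^2)$. ∎

### A.6 RT Queries

*Proof of Theorem 4.1.* Put $w=W(n)\ge n/k$ and $c'=\min(T,1-T)\,T\lambda\varepsilon^2/8$. Build a two-batch band on $[n]$ with $\theta=c'/8$, $K_0=k$ and $K_1=C_\theta k$. Since $G(m)=F(m)-TF(n)+Tm-T^2n$, a band that holds gives estimates $\hat G$ with error at most $2h$.

Return the least $m$ with $\hat G(m)\ge2h$. Return $n$ if there is none, or if the abort rule applies. This selector is RT-valid. On a monotone profile, except with probability $3\varepsilon$, its output is at most every $m$ with $G(m)\ge c'w/2$.

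Let $m^\circ$ be the largest $m\le(1-\lambda)n$ with $\mathbb E_pG(m)\le c'w$. It exists because $G(0)\le0$. Define $p'$ by subtracting $\Delta(p_i)$ for $i\le m^\circ$ and adding $\Delta(1-p_i)$ for $i>m^\circ$. Each unit of shift lowers $\mathbb EG(m^\circ)$ by at least $\min(T,1-T)$. Let
$$\Sigma=\sum_{i\le m^\circ}p_i+\sum_{i>m^\circ}(1-p_i),\qquad\text{so that}\qquad\mathbb E_pG(m^\circ)\le\Sigma-T\lambda n .$$

If $\Sigma<T\lambda n/2$, then $\mathbb E_{p'}G(m^\circ)\le-T\lambda n/2$. Otherwise, apply Lemma A.1(ii) to the terms of $\Sigma$ with $t=T\lambda$. It gives $\mathbb E_{p'}G(m^\circ)\le c'w-2c'w=-c'w$. In both cases the mean is at most $-\Omega(n/k)$, while the standard deviation is at most $\sqrt n=o(n/k)$.

Since $G$ is non-decreasing, RT-validity gives $\Pr_{p'}(m_A\le m^\circ)\le\delta+o(1)$. By Lemma A.1(i), $\Pr_p(m_A\le m^\circ)\le\delta+\varepsilon+o(1)$.

The event $m^\circ<m_A\le(1-\lambda)n$ is possible only if $m^\circ+1\le(1-\lambda)n$. In that case $\mathbb E_pG(m^\circ+1)>c'w$, so $G(m^\circ+1)\ge c'w/2$ with probability $1-o(1)$. Outside the excluded events, $m_B\le m^\circ+1\le m_A$. The excluded events have total probability at most $\delta+4\varepsilon+o(1)\le2\delta$. ∎
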